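# Lifetime Overfitting in Regularization-Based Continual Learning: a Volume Conservation Viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularization-based continual learner summarizes each task by a second-order Taylor expansion, taken at a point that was fitted to that task's own sample. Each summary can therefore be optimistic. We ask how much of this optimism can accumulate over $K$ tasks with $n$ examples each. We show that the update of the stored quadratic is reversible, and that with exact Hessians it preserves volume. It follows that, after an arbitrarily small random perturbation of the initial regularizer, the average generalization gap is $\widetilde O(\sqrt{N/(nK)})$, where $N$ is the number of stored coefficients. The bound holds for non-convex losses, unrelated tasks, and all bounded sequences of local minimizers at once. It covers full, block-diagonal and diagonal Hessians. We prove a matching lower bound, up to a logarithmic factor, for every block structure. The conclusion can fail without the perturbation, with underestimated curvature, and for joint training on all past data.

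## 1 Introduction

Regularization-based continual learning replaces the data of past tasks by a quadratic penalty. Yin et al. (2020) interpret this penalty as a sum of Taylor expansions, one for each task, anchored at the models $\hat w_1,\hat w_2,\dots$ obtained at the ends of the tasks. They split the gap between this surrogate and the population loss into an approximation error and a finite-sample effect.

Their finite-sample term is an average of single-task Rademacher complexities, and it does not shrink as tasks accumulate. There is a good reason to expect this. The $k$-th expansion is computed from the same sample that selected $\hat w_k$, so it is biased, and biases need not average out. A learner that refits $d$ parameters on every task appears to have $Kd$ degrees of freedom. This suggests a question: *can a learner that stores Taylor expansions overfit every task of a long sequence?*

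It cannot, because of a conservation law. Our contributions are as follows.

- We show that the Taylor update is injective on quadratics and compute its Jacobian. Exact Hessians preserve volume, and their block-diagonal parts never contract it (Theorem 1 and Lemma 1).
- We deduce that concentration inequalities for fixed parameters transfer to the fitted anchors, at a total cost of order $N\log K$ for the whole sequence (Theorem 2).
- We bound the average end-of-task gap, and the finite-sample effect of Yin et al., by $\widetilde O(\sqrt{N/(nK)})$. Both vanish as $K$ grows, even with one example per task (Theorems 3 and 4).
- We prove that this rate is optimal for the end-of-task gap. Up to logarithms, it is $\sqrt{d/(nK)}$ for diagonal Hessians and $d/\sqrt{nK}$ for full Hessians (Theorem 5). Three counterexamples show what the result depends on (Proposition 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\succ,\succeq$ for the semidefinite order. Sample spaces are standard Borel and all functions are Borel.

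## 2 Related Work

**Quadratic penalties.** Elastic Weight Consolidation (EWC) is due to Kirkpatrick et al. (2017). We study the surrogate of Yin et al. (2020) with its gradient terms retained. When each task is trained to a local minimum, this surrogate is a single penalty centered at the latest model. That is the recursion of Huszár (2018), Ritter et al. (2018) and Schwarz et al. (2018).

**Generalization in continual learning.** Detailed results exist for linear and linearized models (Heckel, 2022; Zhao et al., 2024). Peng et al. (2026) treat nonlinear regression with a shared true predictor. They obtain rates in the total sample size for replay, while their guarantee for distillation regularizers discounts old tasks exponentially. Friedman and Meir (2024) give PAC-Bayes bounds on forgetting that apply to a randomized version of EWC. The sampling term of their data-dependent bound is governed by the size of the last task.

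Online PAC-Bayes bounds (Haddouche and Guedj, 2022; Friedman and Meir, 2025) concern cumulative losses, as our Theorem 3 does. They pay the sum of the divergences between consecutive randomized predictors, so they vanish when the learner settles down. In our results the model may move by a constant distance on every task.

**Volume arguments.** The closest technique is that of Clerico et al. (2025). They transport the density of a random initialization through a deterministic optimizer, including Hamiltonian schemes, and bound the gap of the final iterate by a log-Jacobian. We borrow this idea. Here it is applied to the space of penalties, where the Jacobian cancels, and it controls all $K$ anchors together.

Changing variables from a gradient to a minimizer, while counting all local minima, is classical (Skovgaard, 1990). Theorem 2 has the form of an integral fluctuation theorem (Seifert, 2005). Goldt and Seifert (2017) relate entropy production to learning. We have not found the conservation law for Taylor updates, or its consequences below, in earlier work.

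## 3 Problem Formulation

Task $k$ has a distribution $\mathcal D_k$ and a loss $\ell_k(w;z)$ that is $C^2$ in $w\in\mathbb R^d$. Its sample $S_k$ consists of $n$ i.i.d. examples, and the samples of different tasks are independent. We write $L_k$ and $\hat L_k$ for the population and empirical losses, and $F=\frac1K\sum_kL_k$. No relation between the tasks is assumed.

Partition the coordinates into blocks of sizes $d_1,d_2,\dots$. Let $\mathcal S$ be the space of symmetric block-diagonal matrices, and let $\Pi$ set the entries outside the blocks to zero. The learner uses a curvature estimate $\hat H_k(w)\in\mathcal S$, which is a function of $w$ and $S_k$. After reaching the anchor $\hat w_k$, it stores

$$
\hat T_k(w)=\hat L_k(\hat w_k)+\nabla\hat L_k(\hat w_k)^\top(w-\hat w_k)+\tfrac12(w-\hat w_k)^\top\hat H_k(\hat w_k)(w-\hat w_k).
$$

Let $L_k^{\rm prox}=\sum_{j\le k}\hat T_j$. With an initial quadratic regularizer $q_0$, such as weight decay, the penalty after task $k$ is

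$$
q_k(w)=q_0(w)+L_k^{\rm prox}(w)=\tfrac12w^\top A_kw-\beta_k^\top w+\text{const}.
$$

We call $\theta_k=(\beta_k,A_k)\in\mathbb R^d\times\mathcal S$ the *state*, and identify it with its

$$
N=d+\sum_i d_i(d_i+1)/2
$$

free entries. Thus $N=2d$ for diagonal matrices and $N=d(d+3)/2$ for full matrices.

The initial state is independent of the data and uniform on a cube $\bar\theta+[-\tau,\tau]^N$, on which $A_0\succeq a_0I$ for some $a_0>0$. Our bounds depend only logarithmically on $1/\tau$.

**Definition 1.** A *run* is a sequence $\hat w_1,\dots,\hat w_K$ such that, for every $k$, $\hat w_k$ is a local minimizer of $q_{k-1}+\hat L_k$ and $A_k\succ0$. It is *bounded* if it lies in $\mathcal W=\{w:\|w\|<D\}$. Its *end-of-task gap* is

$$
G_K=\frac1K\sum_{k=1}^K\big(L_k(\hat w_k)-\hat L_k(\hat w_k)\big).
$$

Non-convex losses can admit many runs on the same data. As in Yin et al., we assume boundedness.

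**Assumption 1.** For all $w\in\mathcal W$ and all data, $|\ell_k(w;z)|\le b$, $\|\nabla\ell_k(w;z)\|\le g$ and $\|\hat H_k(w)\|\le h$.

## 4 Taylor Updates and the Volume Viewpoint

Consider one task and drop its index. If the learner moves from state $(\beta,A)$ to a stationary point $w$, its new state $\theta'=(\beta',A')$ is given by

$$
\beta=Aw+\nabla\hat L(w),\qquad A'=A+\hat H(w),\qquad \beta'=A'w. \tag{1}
$$

Let $M=A+\nabla^2\hat L(w)$ be the Hessian of the training objective. Call the step *regular* if $M\succ0$ and $A'\succ0$. Let $\mathcal M(\theta)$ be the set of points $w$ that give a regular step from $\theta$.

**Theorem 1 (change of volume).** Fix $\hat L$ and $\hat H$, and let $\Omega$ be the set of states produced by regular steps. Each state in $\Omega$ is produced by exactly one regular step. For every $f:\mathbb R^N\to[0,\infty]$,

$$
\int\sum_{w\in\mathcal M(\theta)}f(\theta')\,\frac{\det A'}{\det M}\,d\theta=\int_\Omega f(\theta')\,d\theta'. \tag{2}
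$$

In particular, the update preserves volume when $\hat H=\nabla^2\hat L$.

Motivated by (2), we define the *contraction* of a run as

$$
\sigma=\sum_{k=1}^K\log\frac{\det M_k}{\det A_k},\qquad M_k=A_{k-1}+\nabla^2\hat L_k(\hat w_k).
$$

It can be computed during training. It can also be bounded in advance under a one-sided condition.

**Assumption 2.** For some $\lambda\in(0,1]$, we have $\hat H_k(w)\succeq\lambda\,\Pi\nabla^2\hat L_k(w)$ for all $k$, $w$ and $S_k$.

**Lemma 1.** Almost surely, every step of every run is regular. Under Assumption 2, almost surely every sequence of successive local minimizers is a run, and

$$
\sigma\le\Big(\frac1\lambda-1\Big)\log\frac{\det A_K}{\det A_0}.
$$

Both proofs are in Appendix A. Assumption 2 covers the following methods.

**Full and block-diagonal Hessians.** The choice $\hat H_k=\Pi\nabla^2\hat L_k$ has $\lambda=1$, and so $\sigma\le0$. This holds for every $C^2$ model, even when the individual Hessians are indefinite.

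**Online EWC.** Suppose the loss is squared error or softmax cross-entropy, and the outputs are affine in each single weight, as in linear models and deep linear networks. The diagonal of the model Fisher matrix then equals the diagonal of the Hessian. Any regularization coefficient $c>0$ is covered, with $\lambda=\min\{c,1\}$.

**Damped approximations.** Any estimate in $\mathcal S$ within $\delta$ of $\Pi\nabla^2\hat L_k$ in operator norm has $\lambda=1$ after $\delta I$ is added to it.

## 5 Generalization Analysis

Because steps can be undone, $\hat w_k$ is determined by the final state and the *later* samples $S_{k+1},\dots,S_K$. If the final state were fixed in advance, $\hat w_k$ would be independent of $S_k$. We therefore need only a union bound over final states, and Theorem 1 lets us carry it out by volume. Put

$$
\Lambda=N\log\Big(1+\frac{K(g+h+hD)}{\tau}\Big).
$$

**Theorem 2 (transfer inequality).** Let Assumption 1 hold. Let $\varphi_k(w,S_k)\ge0$ satisfy $\mathbb E\,\varphi_k(w,S_k)\le1$ for every fixed $w\in\mathcal W$. Then

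$$
\mathbb E\sum_{\text{bounded runs}}e^{-\sigma}\prod_{k=1}^K\varphi_k(\hat w_k,S_k)\le e^\Lambda.
$$

Appendix B contains the proof. Two consequences are immediate when Assumption 2 holds with $\lambda=1$.

First, take $\varphi_k=1$. The expected number of bounded runs is at most $e^\Lambda$. This is polynomial in $K$, however many local minima the individual losses have.

Second, suppose the labels are independent fair coins, independent of the inputs. Let $\varphi_k$ be $2^n$ times the indicator that $w$ classifies $S_k$ perfectly. The probability that some bounded run fits each task in turn is at most $e^\Lambda2^{-nK}$. The learner thus has a lifetime budget for fitting noise, even though it is never asked to retain old labels.

### 5.1 The End-of-Task Gap

Fix $\alpha\in(0,1)$ and $\bar\sigma\ge0$, and define

$$
\Gamma=\Lambda+\bar\sigma+4d+\log\frac1\alpha,\qquad \varepsilon=\sqrt{\frac{2\Gamma}{nK}}.
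$$

Under Assumptions 1 and 2, Lemma 1 shows that almost surely all bounded runs satisfy $\sigma\le\bar\sigma$ with

$$
\bar\sigma=(1/\lambda-1)\,d\log(1+Kh/a_0).
$$

For exact or block-diagonal Hessians, this is $\bar\sigma=0$.

**Theorem 3.** Under Assumption 1, with probability at least $1-\alpha$, every bounded run with $\sigma\le\bar\sigma$ satisfies

$$
|G_K|\le b\,\varepsilon,\qquad
\frac1K\sum_{k=1}^K\big(L_k(\hat w_k)-\hat L_k(\hat w_k)\big)^2\le2b^2\Big(\frac1n+\varepsilon^2\Big).
$$

The proof is in Appendix C. The second bound shows that the first does not come from large gaps of opposite signs. Once $K\ge\Gamma$, a typical task has a gap of $O(b/\sqrt n)$, as if its model had been chosen before its data were drawn.

### 5.2 The Final Model

**Assumption 3.** The estimate $\hat H_k(w)$ is the sample average of symmetric matrices $H_k(w;z)$ of norm at most $h$ on $\mathcal W$. Their mean $H_k(w)$ satisfies $\|H_k(w)-\nabla^2L_k(w)\|\le\delta$ on $\mathcal W$, and $\nabla^2L_k$ is $\rho$-Lipschitz there.

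Let $T_k$ be the population version of $\hat T_k$, formed from $L_k$ and $H_k$ at the same anchor.

**Theorem 4.** Under Assumptions 1 and 3, with probability at least $1-\alpha$, the following hold for every bounded run with $\sigma\le\bar\sigma$ and every $w\in\mathcal W$. Writing $r_k=\|w-\hat w_k\|$,

$$
\Big|F(w)-\frac1KL_K^{\rm prox}(w)\Big|\le(b+3gD+4hD^2)\,\varepsilon+\frac1K\sum_{k=1}^K\Big(\frac\delta2r_k^2+\frac\rho6r_k^3\Big),
$$

$$
\Big\|\nabla F(w)-\frac1K\nabla L_K^{\rm prox}(w)\Big\|\le(2g+4hD)\,\varepsilon+\frac1K\sum_{k=1}^K\Big(\delta r_k+\frac\rho2r_k^2\Big).
$$

This is also proved in Appendix C. At $w=\hat w_K$, the quantity $\frac1KL_K^{\rm prox}(w)$ is the regularized training loss in Theorem 4 of Yin et al. Their bound allows arbitrary anchors and can be smaller for short sequences. For anchors that are local minimizers, ours replaces their finite-sample term by one that vanishes as $K\to\infty$ with $n$ fixed.

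As in their paper, $\delta$ and $\rho$ concern only the population losses. One could instead pool all $nK$ examples and apply uniform convergence to the pooled loss. That would leave the Taylor remainders of the empirical losses, which Assumption 3 does not control.

### 5.3 Inexact Updates

Numerical errors and a decay factor can be accommodated by perturbing the state after each task. Suppose the learner selects a local minimizer $\hat w_k$, with exact successor $\theta_k^\circ=(\beta_k^\circ,A_k^\circ)$, but stores

$$
\theta_k=\gamma\theta_k^\circ+e_k+\zeta_k,\qquad 0<\gamma\le1,\quad \|e_k\|_1\le\bar e.
$$

Here $\hat w_k$ and $e_k$ may depend on $\theta_0$, $S_1,\dots,S_k$ and $\zeta_1,\dots,\zeta_{k-1}$. The noise $\zeta_k$ is fresh, with density proportional to $e^{-\|\zeta\|_1/\tau}$.

**Proposition 1.** Fix $R\ge\tau$. Count this trajectory as a bounded run if all $\hat w_k\in\mathcal W$, all $A_k^\circ\succ0$, and $\|\theta_K\|_\infty\le R$. Define $\sigma$ with $A_k^\circ$ in the denominators. Then Theorems 2 and 3 hold for it with

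$$
\Lambda=N\log(R/\tau)+K\bar e/\tau+KN\log(1/\gamma).
$$

The proof is in Appendix B. Errors of size $\tau/K$ add only $1$ to $\Lambda$, so polynomial precision is enough.

## 6 Worst-Case Analysis

### 6.1 A Matching Lower Bound

With full Hessians, $N$ is of order $d^2$, although the model has only $d$ parameters. The next result shows that $N$ is the right count.

**Theorem 5.** There are universal constants $c,C>0$ with the following property. For every block structure, every $n\ge1$ and every $K\ge CN$, there are $a>0$ and $K$ tasks such that:

1. The losses are smooth, their Hessians lie in $\mathcal S$, and their derivatives of orders $0$ to $3$ are bounded by $C$ on $\mathbb R^d$.
2. For $\hat H_k=\nabla^2\hat L_k$, $\bar\theta=(0,aI)$ and any $0<\tau\le1/(2d^2\sqrt n)$, the run of global minimizers satisfies
$$
\mathbb E\,G_K\ge c\sqrt{\frac{N}{nK\log(nK)}}.
$$
3. With probability at least $1-1/(nK)$, this run is bounded with $D=d^{3/2}$.

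For $\tau=1/(2d^2\sqrt n)$, Theorem 3 matches this within a factor $O(\log(nK))$. The construction, in Appendix D, alternates two phases. The model first fits noise with half of the coordinates of a block. A deterministic move then resets these coordinates and leaves the fitted noise in an unused column of $A_k$.

### 6.2 Necessity of the Hypotheses

**Proposition 2.** Each of the following occurs with $d=n=1$ and smooth losses that satisfy Assumption 1 with $b,g,h$ independent of $K$.

**(a) Joint training.** The global minimizers of $\sum_{j\le k}\hat L_j$, used as anchors, stay within radius $2K+2$ and have $G_K=1$. On the same tasks, the learner with exact Hessians has $|G_K|=O(\sqrt{\log K/K})$ with high probability.

**(b) Underestimated curvature.** For any $\delta>0$, the estimate $\hat H_k=\hat L_k''-\delta$ gives $\mathbb E\,G_K\ge2\delta/5$ for every $K$. On the same tasks, $\hat H_k=\hat L_k''+\delta$ gives $\mathbb E\,G_K\to0$.

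**(c) No perturbation.** Take exact Hessians and $q_0(w)=\frac12(w-\frac12)^2$. There are two alternating tasks and a constant $\kappa>0$ such that every training objective is strongly convex, the unique run is bounded, and $\liminf_K\mathbb E\,G_K\ge\kappa/2$. Moreover, almost surely, $\frac1K\sum_k(T_k-\hat T_k)\to\kappa/2$ uniformly on bounded sets.

The examples are in Appendix E. Part (a) shows that Theorem 3 is a property of the Taylor update and does not follow from the size of the model class. Part (b) shows that the sign of the Hessian error matters.

The initialization in part (c) is necessarily exceptional. Fix an infinite sequence of tasks satisfying Assumptions 1 and 2. Apply Theorem 3 with $\alpha=K^{-2}$, followed by the Borel–Cantelli lemma and Fubini's theorem. For Lebesgue-almost every $q_0$ with $A_0\succ0$, it follows that almost surely $G_K\to0$ along every bounded run.

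## 7 Conclusions

A learner that stores Taylor expansions updates its state reversibly and, with exact Hessians, without losing volume. Its total overfitting over $K$ tasks is therefore at most of order $\sqrt{NK/n}$, and this is attained, both up to logarithms.

These results concern the statistical error. They do not make the training loss or the Taylor remainder small. They require $C^2$ losses and training to a local minimum, up to the errors allowed in Proposition 1. Thus they do not cover ReLU networks, early stopping, or the variant that keeps separate anchors and drops their gradient terms. We have shown optimality for the bound on $G_K$, but not for Theorem 4.

# Appendix

## A Proof of Theorem 1

Given $\theta'\in\Omega$, the equations (1) determine in turn

$$
w=(A')^{-1}\beta',\qquad A=A'-\hat H(w),\qquad \beta=Aw+\nabla\hat L(w).
$$

This proves uniqueness.

We use the area formula (Evans and Gariepy, 1992, §3.3). For a $C^1$ map $\Phi:\mathbb R^d\to\mathbb R^d$ and a Borel function $v\ge0$, it states that

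$$
\int\sum_{w\in\Phi^{-1}(\beta)}v(w)\,d\beta=\int v(w)\,|\det D\Phi(w)|\,dw.
$$

For fixed $A$, apply it to $\Phi_A(w)=Aw+\nabla\hat L(w)$, whose derivative is $M$. The factor $\det M$ cancels, and the left side of (2) becomes

$$
\iint\mathbf 1\{M\succ0,\ A'\succ0\}\,f(A'w,A')\det A'\;dw\,dA.
$$

By Tonelli's theorem we may change one variable at a time. For fixed $w$, the map $A\mapsto A'=A+\hat H(w)$ is a translation of $\mathcal S$. For fixed $A'\succ0$, the map $w\mapsto\beta'=A'w$ has Jacobian $\det A'$. After these two substitutions, the indicator is that of $\Omega$ and the measure is $d\beta'\,dA'$. This gives (2). ∎

### A.1 Proof of Lemma 1

Fix the data. Let $Z_k$ be the set of states from which the objective of task $k$ has a stationary point with singular Hessian. This set is a continuous image of a closed subset of Euclidean space, so it is Borel. For fixed $A$, its section is the set of critical values of $\Phi_A$, which is null by the area formula. Hence $Z_k$ is null.

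Apply (2) to the indicator of a null set. The weights on the left are positive, so the states with a regular successor in that set also form a null set. Iterating backward, for almost every $\theta_0$ no sequence of $k-1$ regular steps ends in $Z_k$, for any $k$.

For such $\theta_0$, a local minimizer reached after $k-1$ regular steps has $M_k\succeq0$ and $\det M_k\ne0$, so $M_k\succ0$. Induction proves the first claim. The exceptional set of pairs of initial states and data is analytic, so Fubini's theorem applies to it.

Now let Assumption 2 hold. If the first $k-1$ steps are regular, then $A_{k-1}\succ0$ and $M_k\succ0$. Since $\Pi A_{k-1}=A_{k-1}$,

$$
A_k\succeq(1-\lambda)A_{k-1}+\lambda\,\Pi M_k\succ0.
$$

So step $k$ is regular too. Fischer's inequality states that $\det\Pi M\ge\det M$ for $M\succ0$. With the monotonicity and concavity of $\log\det$, it gives

$$
\log\det A_k\ge(1-\lambda)\log\det A_{k-1}+\lambda\log\det M_k.
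$$

Equivalently,

$$
\log\frac{\det M_k}{\det A_k}\le\Big(\frac1\lambda-1\Big)\log\frac{\det A_k}{\det A_{k-1}}.
$$

Summing over $k$ finishes the proof. ∎

## B Proof of Theorem 2

By Lemma 1, we may sum over runs with regular steps only. Regular minimizers are isolated, so these sums are countable. They are measurable by the Lusin–Novikov theorem.

Define a measure $\nu_k$ on states by

$$
\int f\,d\nu_k=\mathbb E\sum_{\substack{\text{bounded runs}\\\text{of length }k}}f(\theta_k)\prod_{j\le k}\varphi_j(\hat w_j,S_j)\frac{\det A_j}{\det M_j}.
$$

Let $p=(2\tau)^{-N}$. We claim that $\nu_k$ is at most $p$ times Lebesgue measure. This holds for $k=0$.

Set $\varphi_k(w,S_k)=0$ for $w\notin\mathcal W$. Since $S_k$ is independent of $\theta_0$ and the earlier samples, for every $f\ge0$ we have

$$
\int f\,d\nu_k=\int\mathbb E_{S_k}\Big[\sum_{w\in\mathcal M_k(\theta)}f(\theta')\,\varphi_k(w,S_k)\frac{\det A'}{\det M}\Big]\,d\nu_{k-1}(\theta).
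$$

Use the induction hypothesis, and then apply (2) for each fixed $S_k$. This gives

$$
\int f\,d\nu_k\le p\int_{A'\succ0}f(\theta')\;\mathbb E_{S_k}\varphi_k\big((A')^{-1}\beta',S_k\big)\,d\theta'\le p\int f(\theta')\,d\theta'. \tag{3}
$$

In the middle expression, $\theta'$ is a variable of integration. The point $(A')^{-1}\beta'$ therefore does not depend on $S_k$, and the hypothesis on $\varphi_k$ applies. This proves the claim.

By (1), a step adds $\hat H_k(\hat w_k)$ to $A$ and adds $\hat H_k(\hat w_k)\hat w_k-\nabla\hat L_k(\hat w_k)$ to $\beta$. On a bounded run, each coordinate changes by at most $g+h+hD$ per step. Hence $\nu_K$ is supported on a cube of half-side $\tau+K(g+h+hD)$. Its total mass is at most $p$ times the volume of this cube, which equals $e^\Lambda$. ∎

### B.1 Proof of Proposition 1

The state $\theta_{k-1}$ has a density and is independent of $S_k$. Almost surely it lies outside $Z_k$, so $M_k\succ0$.

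Define $\nu_k$ as above, with $A_j^\circ$ in the weights, for the single trajectory. Do not yet impose the restriction on $\|\theta_K\|_\infty$. For $f\ge0$, let $\bar f(\theta)=\mathbb Ef(\gamma\theta+\zeta)$, so that $\int\bar f=\gamma^{-N}\int f$.

A shift by $e_k$ multiplies the density of $\zeta_k$ by at most $e^{\bar e/\tau}$. Conditionally on everything drawn before $\zeta_k$, we therefore have

$$
\mathbb E_{\zeta_k}f(\theta_k)\le e^{\bar e/\tau}\bar f(\theta_k^\circ).
$$

The selected minimizer is one term of the sum over $\mathcal M_k(\theta_{k-1})$. Applying the argument for (3) to $\bar f$ shows by induction that $\nu_k$ has density at most $p(\gamma^{-N}e^{\bar e/\tau})^k$. Integrating over $[-R,R]^N$ gives Theorem 2 with the stated $\Lambda$. Theorem 3 then follows as in Appendix C. ∎

## C Proofs of Theorems 3 and 4

Call a run *admissible* if it is bounded and $\sigma\le\bar\sigma$. Fix functions $\varphi_k$ as in Theorem 2. By Markov's inequality, outside an event of probability at most $\alpha e^{-4d}$,

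$$
\sum_k\log\varphi_k(\hat w_k,S_k)\le\Gamma\quad\text{for all admissible runs}. \tag{4}
$$

Let $f_k(w;z)$ be bounded by $B>0$ in absolute value on $\mathcal W$. Let $X_k(w)$ be its population mean minus its sample mean. Hoeffding's lemma gives

$$
\mathbb Ee^{tX_k(w)}\le e^{t^2B^2/(2n)}. \tag{5}
$$

Apply (4) with $\log\varphi_k=tX_k-t^2B^2/(2n)$ and $t=\sqrt{2n\Gamma/(KB^2)}$. Outside the exceptional event, all admissible runs satisfy

$$
\frac1K\sum_kX_k(\hat w_k)\le B\varepsilon. \tag{6}
$$

**Theorem 3.** Taking $f_k=\pm\ell_k$ in (6) gives $|G_K|\le b\varepsilon$.

Next take $f_k=\ell_k$ and average (5) over $t\sim\mathcal N(0,n/(2b^2))$. This yields $\mathbb E\exp(nX_k(w)^2/(4b^2))\le\sqrt2$. Apply (4) with $\varphi_k=2^{-1/2}\exp(nX_k^2/(4b^2))$ to obtain

$$
\frac1K\sum_kX_k(\hat w_k)^2\le\frac{4b^2}n\Big(\frac{\log2}2+\frac\Gamma K\Big)\le2b^2\Big(\frac1n+\varepsilon^2\Big).
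$$

**Theorem 4.** Consider the quadratic $Q=\frac1K\sum_k(T_k-\hat T_k)$. Its value, gradient and Hessian at the origin are averages of the form in (6). As functions of the anchor $v$, the corresponding per-example quantities are

$$
\ell_k(v;z)-\nabla\ell_k(v;z)^\top v+\tfrac12v^\top H_k(v;z)v,\qquad
\nabla\ell_k(v;z)-H_k(v;z)v,\qquad H_k(v;z).
$$

Their norms are at most $b+gD+hD^2/2$, $g+hD$ and $h$.

Take a $1/4$-net of the unit sphere with at most $9^d$ points. For a vector $x$ and a symmetric matrix $Y$, we have $\|x\|\le2\max_uu^\top x$ and $\|Y\|\le2\max_u|u^\top Yu|$, where $u$ ranges over the net. Applying (6) to the resulting scalar functions gives

$$
|Q(0)|\le(b+gD+hD^2/2)\varepsilon,\qquad\|\nabla Q(0)\|\le2(g+hD)\varepsilon,\qquad\|\nabla^2Q\|\le2h\varepsilon.
$$

Hence, on $\mathcal W$,

$$
|Q|\le(b+3gD+4hD^2)\varepsilon,\qquad \|\nabla Q\|\le(2g+4hD)\varepsilon.
$$

Assumption 3 and Taylor's theorem give

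$$
|L_k(w)-T_k(w)|\le\frac\delta2r_k^2+\frac\rho6r_k^3,\qquad
\|\nabla L_k(w)-\nabla T_k(w)\|\le\delta r_k+\frac\rho2r_k^2.
$$

The triangle inequality now proves both claims.

The two proofs together use at most $5+3\cdot9^d\le e^{4d}$ exceptional events, so the total failure probability is at most $\alpha$. ∎

## D Proof of Theorem 5

**Parameters.** Fix a smooth, compactly supported function $\chi$ with $\chi(t)=t$ on $[-2,2]$. Let $B\ge1$ bound the norms of the derivatives of orders $0$ to $3$ of $\chi(s)$ and of $\chi(s)\chi(t)$. Put $\eta=1/\lceil16B\rceil$.

In a block of size $p\ge2$, let $m=\lfloor p/2\rfloor$ and name $2m$ of its coordinates $x_1,\dots,x_m,y_1,\dots,y_m$. This block has $m^2$ *cells* $(i,j)$. A block of size one has a single coordinate $y$ and one cell. Each block contributes $p(p+3)/2$ to $N$, so the total number $P$ of cells satisfies $N/9\le P\le N$.

For $K\ge2N/\eta$, set

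$$
r=\Big\lfloor\frac{\eta K}{2P}\Big\rfloor,\qquad J=\log(24nK^2),\qquad u=\min\Big\{r,\sqrt{\frac{2rJ}n}\Big\},\qquad a=\frac u\eta.
$$

Then $r\ge1$ and $Pr\ge\eta K/4$. Also $u\ge1/\sqrt n$, so $\tau\le u/(2d^2)$.

**Tasks.** The examples $z$ are uniform signs. We process the blocks one after another. In a block of size at least two, do the following for $j=1,\dots,m$.

1. For each $i=1,\dots,m$, present $r$ *noise tasks* for cell $(i,j)$, with loss $-z\,\chi(y_i)\chi(1-x_j/m)$.
2. Present $mr/\eta$ deterministic *shift tasks*. The $t$-th of them has loss $-(u/r)\chi(x_j-t\eta/r)$.

In a block of size one, present $r$ noise tasks with loss $-z\chi(y)$.

This uses at most $Pr(1+1/\eta)\le K$ tasks, and we pad the sequence with zero losses. Each loss involves a single block, and $u/r\le1$. This proves claim 1.

The losses are bounded, so global minimizers exist whenever $A_{k-1}\succ0$. We break ties lexicographically. By Lemma 1, this defines a run almost surely. Put $\hat w_0=A_0^{-1}\beta_0$.

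**The good event.** For a noise task $k$, let $\xi_k$ be the mean of its $n$ signs. Let $\mathcal G$ be the event that, within every cell, all partial sums of the $\xi_k$ are at most $u$ in absolute value. If $u=r$, this is certain. Otherwise, Hoeffding's inequality and a union bound give

$$
\Pr(\mathcal G^c)\le2Ke^{-nu^2/(2r)}=\frac1{12nK}.
$$

**The run on $\mathcal G$.** Define a reference point $\bar w_k$ as follows. Each coordinate $x_j$ equals $\eta/r$ times the number of its shift tasks among the first $k$ tasks. All other coordinates are zero. Thus $x_j$ moves from $0$ to $m$ during its shift tasks.

Let $Q_k$ be $q_0$ plus the first $k$ empirical losses, with $\chi$ replaced by the identity. Up to a constant,

$$
Q_k(w)=q_0(w)-a\bar w_k^\top w-\sum_{\text{cells }c}s_c\,\phi_c(w).
$$

Here $s_c$ is the current partial sum of cell $c$, and $\phi_c$ is $y_i(1-x_j/m)$ or $y$.

The absolute row sums of $\nabla^2Q_k-aI$ are at most $d\tau+u\le a/8$.

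At $\bar w_k$, the gradient of $\phi_c$ has only a $y$-component. This component lies in $[0,1]$ and vanishes once $x_j$ has reached $m$. Cells that have not started have $s_c=0$. So at most one cell contributes to each $y$-coordinate, and

$$
\|\nabla Q_k(\bar w_k)\|_\infty\le(d^2+1)\tau+u\le2u.
$$

By diagonal dominance, the minimizer $v_k$ of $Q_k$ satisfies

$$
\|v_k-\bar w_k\|_\infty\le\frac{2u}{7a/8}\le\frac17. \tag{7}
$$

We show by induction that $\hat w_k=v_k$ and $q_k=Q_k$. This holds for $k=0$. Suppose it holds for $k-1$. On $\mathcal G$ we have $|\xi_k|\le2u$, so every empirical loss has Hessian of norm at most $2uB\le a/8$. Therefore

$$
\tfrac34aI\preceq\nabla^2(q_{k-1}+\hat L_k)\preceq\tfrac54aI\quad\text{on }\mathbb R^d. \tag{8}
$$

By (7), the arguments of $\chi$ in task $k$ lie in $(-2,2)$ at $v_k$. The training objective thus agrees with $Q_k$ near $v_k$. By (8), $v_k$ is its unique minimizer, and its Taylor expansion there is $Q_k$. This completes the induction.

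In particular, $\|\hat w_k\|_\infty\le d/2+1/7<d$ on $\mathcal G$, which proves claim 3.

**The gap.** Deterministic tasks contribute zero to $G_K$. For a noise task, $L_k=0$ and $\hat w_{k-1}$ is independent of $S_k$. Its expected gap is therefore $\mathbb E\Delta_k$, where

$$
\Delta_k=\hat L_k(\hat w_{k-1})-\hat L_k(\hat w_k).
$$

Since $\hat w_{k-1}$ minimizes $q_{k-1}$, we always have

$$
\Delta_k\ge(q_{k-1}+\hat L_k)(\hat w_{k-1})-\min(q_{k-1}+\hat L_k)\ge0.
$$

During the noise tasks of cell $(i,j)$, the reference value of $x_j$ is zero. So on $\mathcal G$, (7) gives $\|\nabla\hat L_k(\hat w_{k-1})\|\ge\frac67|\xi_k|$. The same bound holds in a block of size one. Comparing the minimum with one gradient step and using (8), we get

$$
\Delta_k\ge\frac{\|\nabla\hat L_k(\hat w_{k-1})\|^2}{5a/2}\ge\frac{\xi_k^2}{4a}\quad\text{on }\mathcal G.
$$

We have $\mathbb E\xi_k^2=1/n$, $\mathbb E\xi_k^4\le3/n^2$ and $\Pr(\mathcal G^c)\le1/12$. The Cauchy–Schwarz inequality gives $\mathbb E[\xi_k^2\mathbf 1_{\mathcal G}]\ge1/(2n)$. Summing over the $Pr$ noise tasks and using $2r\le9K/N$,

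$$
\mathbb E\,G_K\ge\frac{Pr}{8anK}\ge\frac{\eta^2}{32un}\ge\frac{\eta^2}{32\sqrt{2rnJ}}\ge\frac{\eta^2}{96}\sqrt{\frac N{nKJ}}.
$$

Since $J=O(\log(nK))$, this proves claim 2. ∎

## E Proof of Proposition 2

In all three parts, the examples $z$ are uniform signs.

**(a)** Let $\omega$ be a smooth function supported in $(-\frac12,\frac12)$, with $0\le\omega\le1=\omega(0)$. Put $U_0=0$ and, for $k\ge1$,

$$
U_k(w)=\omega(w-2k)+\omega(w-2k-1),\qquad V_k(w)=\omega(w-2k)-\omega(w-2k-1).
$$

Take $\ell_k=U_{k-1}-U_k+zV_k$. The joint loss after $k$ tasks is $-U_k+\sum_{j\le k}z_jV_j$. Its minimum is $-2$, attained only where $z_kV_k=-1$. At such a point $L_k-\hat L_k=1$.

Start the Taylor learner from $\bar\theta=(0,1)$ with $\tau=1/4$. A stationary point outside the support of $\hat L_k$ must equal the previous anchor. All runs are therefore bounded with $D=2K+2$, and Theorem 3 applies with $\Lambda=O(\log K)$.

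**(b)** Take $\ell_k(w;z)=\frac\delta2(w-z)^2$, $\bar\theta=(0,\delta)$ and $0<\tau\le\delta/2$. For either estimate, starting from $\hat w_0=\beta_0/A_0\in[-1,1]$,

$$
\hat w_k=\frac{A_{k-1}\hat w_{k-1}+\delta z_k}{A_{k-1}+\delta}\in[-1,1].
$$

The gap on task $k$ is $\delta z_k\hat w_k$, whose mean is $\mathbb E[\delta^2/(A_{k-1}+\delta)]$. If $\hat H_k=0$, then $A_{k-1}=A_0\le3\delta/2$, and this mean is at least $2\delta/5$. If $\hat H_k=2\delta$, then Assumption 2 holds with $\lambda=1$, and Theorem 3 applies.

**(c)** We first note an extension fact. Suppose a function is smooth near a compact interval and has second derivative greater than $-c$ there, where $c>0$. Then it agrees near that interval with a smooth, compactly supported function that satisfies the same inequality everywhere. To see this, multiply the second derivative by a cutoff and integrate twice. The result is affine on both tails. Multiplying it by a cutoff of scale $R$ creates second derivatives of size only $O(1/R)$ on those tails.

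*Odd tasks* are deterministic. Near $[1,3]$ their loss satisfies $\ell'(w)=\log w-w$, and we extend it so that $\ell''>-3/4$.

For the *even tasks*, put $I_{-1}=[0.44,0.55]$ and $I_{1}=[0.57,0.70]$. Choose a smooth function $\psi$ that equals $z$ near $I_z$ for both signs $z$. Choose $\kappa>0$ with $\kappa|\psi''|\le1/10$ on $[0.4,0.7]$. Near $[0.4,0.7]$, let

$$
\ell(w;z)=f(w)-z\Big(\frac{w^2}{16}+\kappa\psi(w)\Big),\qquad f'(w)=1+w\log w.
$$

On this interval, $\ell''\ge1+\log0.4-\frac18-\frac1{10}>-\frac14$. For each $z$, we extend the loss so that $\ell''>-1/4$.

We claim that before each odd task the state is $(\beta,A)=(x,1)$ for some $x\in[0.4,0.7]$. This holds initially with $x=1/2$.

From such a state, the odd objective is strongly convex. Its derivative on $[1,3]$ is $\log w-x$, so the anchor is $e^x$. By (1), the new state is $(1,A)$, where $A=e^{-x}\in[0.49,0.68]$.

The even objective is then strongly convex as well. Near $I_z$, its derivative is

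$$
Aw-1+1+w\log w-\frac{zw}8=w\Big(A+\log w-\frac z8\Big).
$$

This vanishes at $y=e^{z/8-A}$, which lies in $I_z$ for every $A\in[0.49,0.68]$. The new curvature is $A+\log y+1-z/8=1$. The new state is therefore $(y,1)$, which proves the claim. The run is bounded with $D=3$.

Near the anchor of an even task, $L_k-\hat L_k$ equals the quadratic $\kappa+z_kw^2/16$. The expected gap of that task, given the past, is

$$
\kappa+\frac{e^{-2A}\sinh(1/4)}{16}\ge\kappa.
$$

Odd tasks have zero gap, so $\liminf_K\mathbb E\,G_K\ge\kappa/2$.

Finally, $(T_k-\hat T_k)(w)=\kappa+z_kw^2/16$ for even $k$, and $T_k-\hat T_k=0$ for odd $k$. The strong law of large numbers gives the last assertion. ∎
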